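# DATA MASKING AND ALGORITHMIC COLLUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a restriction on market data that disables collusive threats and leaves patient firms almost all of their information about demand. Firms monitor one another only through a signal that is additive in prices, demand and Gaussian noise. A regulator who knows their discount factor $\delta$ adds a secret offset that compounds at the rate of interest. With one offset per value of the algorithms' state variable, policy-gradient learners with concave profits almost surely have no static regret. In strongly monotone Bertrand games where the state determines the static Nash price, they learn that price with probability one. With a single offset and linear demand, long-run average prices are exactly competitive, both for learners with a gradient-trained intercept and in every bounded equilibrium of the game with unconstrained prices. For Gaussian AR(1) demand with persistence $a$, the single offset retains the fraction $\big(\frac{\delta-a}{1-a\delta}\big)^2$ of forecastable variance. No data rule retains more while holding best-replying firms, on average and in every linear market, to their static best replies.

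**JEL classification.** C73, D43, D83, L41.

**Keywords.** Algorithmic Collusion, Reinforcement Learning, Repeated Games, Data Regulation.

Market data tell a pricing algorithm where demand is going. They also tell it whether a rival has cut its price, and so make punishment possible. Possnig 2025 shows that the state variable built from such data decides whether reinforcement learners can settle on the static Nash equilibrium. He then shows that garbling the data lets them do so with positive probability. Garbling also spoils demand forecasts, and he leaves the optimal restriction as an open problem. How much information must a regulator destroy in order to guarantee competition?

When firms are patient, I find that very little is needed. Let the regulator draw a secret number $\zeta$ and add $\delta^{-t}\zeta$ to the signal in period $t$. I call this a *mask*. Firms estimate the offset well enough to keep forecasting demand. However, a firm that shades its price by an amount growing at the rate of interest cannot be told apart from a slightly different $\zeta$. Growth cancels discounting, so the gain from this deviation is proportional to the undiscounted sum of the firm's marginal profits. That sum must therefore stay bounded.

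My first results concern model-free algorithms, which plan no deviations. They credit current profit to past price experiments, with geometrically declining weights. The mask hides exactly this weighted sum of experiments, so threats drop out of the learning dynamics. With a separate offset for each state, prices in strongly monotone markets track the competitive price as well as the state allows, up to a constant factor (Theorem 1). With one offset, the regulator needs no knowledge of the state variable, and average prices in linear markets are competitive (Theorem 2). Both statements hold almost surely and from every initial condition. Rational firms with unlimited memory are subject to the same average discipline (Theorem 3).

I then solve the regulator's problem for Gaussian autoregressive demand. Among all data rules that deliver the guarantee of Theorem 3, including nonlinear, randomized and history-dependent ones, the mask retains the most information (Theorem 4). With daily data, ten percent annual interest and demand shocks with a half-life of one week, it retains about 99 percent. Delaying the signal or adding independent noise of bounded variance never delivers the guarantee.

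Three restrictions apply throughout. The signal is additive in prices. It is the only price-dependent input on which firms condition, although learners also train on their own profits. Finally, the exact results require the regulator to know a finite set containing the relevant discount factors. Proposition 2 bounds the error when this fails.

## Related Literature

This paper draws on work on algorithmic collusion, on monitoring in repeated games, and on time series and control.

First, Calvano et al. 2020 find collusion among simulated learners, and Assad et al. 2024 find higher margins after the adoption of pricing software. Ashkenazi-Golan et al. 2024 prove that a folk-theorem set of outcomes is locally learnable. The closest paper is Possnig 2025, from which I take the question and the model of a finite state variable fed by an aggregate signal. His signal distributions are more general, and he also covers best-response learners. His remedy gives convergence with positive probability, whereas mine gives probability-one guarantees and an exact optimum. Wang and Ye 2026 compare rules for disclosing demand shocks to algorithms. Hartline, Long, and Zhang 2024 propose auditing algorithms for calibrated regret. Here a weaker no-regret property is induced by the data alone.

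Second, the idea that secret price cuts undermine cartels is due to Stigler 1964, and Kandori 1992 shows that garbling shrinks the equilibrium set. Sannikov and Skrzypacz 2007 obtain an impossibility of collusion with frequent actions. Pai, Roth, and Ullman 2014 and Sugaya and Wolitzky 2023 bound incentives by the informativeness of each period's signal. Their bounds apply to general games, but force competition among patient players only when that informativeness vanishes. Under the mask the guarantee is exact at every discount factor, and it is the loss of information that vanishes as $\delta\to1$.

Third, the mask has several antecedents. Holmström 1999 confounds actions with a hidden persistent term. Moving averages with a root at the discount factor appear in Hansen, Roberds, and Sargent 1991, and Rondina and Walker 2021 study non-invertible signals in equilibrium. Exponential inputs that leave no trace in the output are known in control theory as zero-dynamics attacks (Teixeira et al. 2015). I am not aware of an earlier use of these ideas to prevent collusion.

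## I. Markets, Data and Learning

### I.A. Payoffs and Signals

There are $N$ firms and periods $t=0,1,\dots$. Firm $i$ sets $p_{i,t}\in\mathbb R$ and earns $\pi_i(p_t,x_t)$. The exogenous process $x=(x_t)$ has an arbitrary law. It collects demand conditions, sunspots and private randomization, and firms may observe parts of $x_t$ before pricing. Write $v_i=\partial\pi_i/\partial p_i$ for marginal profit and $v=(v_i)_i$.

**Assumption 1.** *Each $\pi_i(\cdot,x)$ is twice continuously differentiable. Its value and gradient at $p=0$, and its Hessian everywhere, are bounded uniformly in $x$.*

Let $L$ be a Lipschitz constant for $v(\cdot,x)$. After prices are set, the market generates the signal

$$A_t=P_t+\theta_t+\varepsilon_t,\qquad P_t=\sum_i p_{i,t}. \tag{1}$$

The demand factor $\theta_t$ is a real component of $x_t$. The measurement errors $\varepsilon_t$ are unobserved, i.i.d. standard normal, and independent of $x$. Their unit variance is a choice of price units.

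Let $\mathcal H_t$ be generated by $x_0,\dots,x_{t-1}$ and the observed parts of $x_t$. The *competitive price* $p^N_t$ solves the static Nash conditions $\mathbb E[v(p,x_t)\mid\mathcal H_t]=0$.

**Example 1.** A market is *linear* if $\pi_i=(p_i-c_i)\big(d_i(x)-\sum_jD_{ij}p_j\big)$, with $d_i$ bounded and $2D_{ii}>\sum_{j\ne i}|D_{ij}|$. Then $\mathbb E[v(p,x_t)\mid\mathcal H_t]=-M(p-p^N_t)$, where $M=D+\operatorname{diag}(D)$ is invertible.

### I.B. Data Rules

Firms do not see $A_t$. A *data rule* publishes $C_t$, a measurable function of $A_0,\dots,A_t$, public exogenous observations, and a secret random seed $\zeta$ independent of all other primitives. Write $C^{<t}=(C_0,\dots,C_{t-1})$.

**Definition 1.** *Fix a finite set $\Gamma\subset(0,1)$ and labels $z_t$ taking $K$ values, each a function of $C^{<t}$ and public exogenous observations. The mask publishes*

$$C_t=A_t+\sum_{\gamma\in\Gamma}\gamma^{-t}\zeta(\gamma,z_t), \tag{2}$$

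*where the $\zeta(\gamma,z)$ are independent standard normal variables.*

The mask uses no knowledge of costs, demand or individual prices. Large numbers need not be published. If $K=1$ and $\Gamma=\{\delta\}$, the regulator may release only

$$\delta C_t-C_{t-1}=\delta A_t-A_{t-1}.$$

This is a function of the masked history, so the results of Section II apply to it.

### I.C. Algorithmic Learning

The state $s_t$ takes values in a finite set $O_S$ and determines the label $z_t$. It may be any function of $C^{<t}$ and exogenous observations. This covers finite automata and also states computed with unlimited memory. Firm $i$ posts

$$p_{i,t}=\bar p_{i,t}+\sigma\xi_{i,t},\qquad \bar p_{i,t}=\rho_{i,t}(z_t)+u_{i,t}(s_t),$$

where $\sigma>0$ and the experiments $\xi_{i,t}$ are standard normal, independent of each other and of all other primitives.

The table $\rho_i$ has entries in a compact interval $Y$. It is trained by the actor-critic rule with eligibility traces (Kimura and Kobayashi 1998; Baxter and Bartlett 2001):

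$$
\begin{aligned}
e_{i,t}(z)&=\delta_i e_{i,t-1}(z)+\xi_{i,t}\mathbf 1\{z_t=z\},\qquad e_{i,-1}=0,\\
G_{i,t}(z)&=\sigma^{-1}\big[\pi_i(p_t,x_t)+\beta_iV_{i,t}(s_{t+1})-V_{i,t}(s_t)\big]e_{i,t}(z),\\
\rho_{i,t+1}(z)&=\operatorname{proj}_Y\big[\rho_{i,t}(z)+\alpha_{i,t}G_{i,t}(z)\big].
\end{aligned}\tag{3}
$$

Here $\delta_i\in(0,1)$ and $\beta_i\in[0,1]$. For discounted policy gradient, $\delta_i=\beta_i$ is the discount factor. For a TD($\lambda$) actor, $\delta_i=\lambda\beta_i$. Stepsizes are $\alpha_{i,t}=\bar\alpha_i(t+1)^{-\nu_i}$ with $\bar\alpha_i>0$ and $\nu_i\in(1/2,1)$, so firms may learn on different timescales.

**Assumption 2.** *The tables $u_{i,t}$ and critics $V_{i,t}$ are uniformly bounded. They are computed from past published data, own past prices and profits, and exogenous observations. Their one-period changes are $O(t^{-1/2})$ in $L^2$.*

Critics need not be accurate, and the state need not be Markov or ergodic. Learners face the smoothed profit $\pi_i^\sigma(p,x)=\mathbb E_\xi\,\pi_i(p+\sigma\xi,x)$, with marginal profits $v^\sigma$. For them I define $p_t^N$ using $v^\sigma$. In linear markets $v^\sigma=v$.

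## II. Long Run Behavior: Main Results

Assumptions 1 and 2 are maintained. Call the market *monotone* if $p_t^N$ always exists in $Y^N$ and, for some $\mu>0$,

$$\langle v^\sigma(p,x)-v^\sigma(p',x),\,p-p'\rangle\le-\mu|p-p'|^2\quad\text{for all }x\text{ and }p,p'\in Y^N.$$

A linear market with symmetric $D$ is monotone when $Y$ is large.

**Theorem 1.** *Let the mask use the state as its label, so that $z_t=s_t$. Let $u_i\equiv0$ and $\delta_i\in\Gamma$ for all $i$. For every state variable and all initial tables, the following hold almost surely.*

*(1) If $\pi_i$ is concave in $p_i$, firm $i$ has no static regret:*

$$\limsup_{T\to\infty}\ \max_{q:O_S\to Y}\ \frac1T\sum_{t<T}\Big[\pi_i^\sigma\big(q(s_t),\bar p_{-i,t},x_t\big)-\pi_i^\sigma(\bar p_t,x_t)\Big]\le0 .$$

*(2) If the market is monotone, then*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}|\bar p_t-p_t^N|^2\le\frac{L^2}{\mu^2}\,\limsup_{T\to\infty}\ \min_{q:O_S\to Y^N}\frac1T\sum_{t<T}|q(s_t)-p_t^N|^2 .$$

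*(3) If in addition $p_t^N=p^N(s_t)$ for a fixed table $p^N$, and the exponents $\nu_i$ are equal, then $\rho_t(s)\to p^N(s)$ in every state visited with positive upper frequency.*

The condition on $p_t^N$ in part (3) holds with i.i.d. demand shocks, and with an observed Markov demand condition included in the state. These are the two demand environments of Possnig 2025. Part (2) also covers hidden persistent demand, where the data have forecasting value. It bounds the remaining distortion by the error the state makes in predicting the competitive price.

**Proof Sketch of Theorem 1.** All full proofs are in the appendices. The trace in (3) consists of today's experiment and a weighted sum of earlier ones. Today's experiment estimates static marginal profit. The earlier ones estimate how past prices moved the state. Raise each earlier experiment in proportion to its weight, and lower the offset to compensate. No published number changes, so the state is uncorrelated with the weighted sum. This is exact when the tables are frozen, and the error from their slow movement is summable against the stepsizes. What remains is gradient play in the stage game.

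A regulator may be unable to inspect the state variable. One offset then suffices to control the price level.

**Theorem 2.** *Let $K=1$, let $\delta_i\in\Gamma$ for all $i$, and let the market be linear. Let $Y=[-\bar y,\bar y]$, with $\bar y$ large enough given the market and the bound on $u$. For every state variable and all initial tables,*

$$\frac1T\sum_{t<T}(p_t-p_t^N)\to0\quad\text{almost surely.}$$

Here $\rho_i$ is just an intercept. The state-dependent part $u_i$ can be trained by any method satisfying Assumption 2, or programmed to punish. Policies need not converge.

**Proof Sketch of Theorem 2.** Under the mask, the intercept accumulates static marginal profit. It eventually stays in the interior of $Y$, so average marginal profit must vanish.

Now replace the learners by rational firms that maximize discounted expected profit. A *strategy* sets each price as a function of $C^{<t}$ and the firm's exogenous observations. Each strategy is required to be bounded, but there is no common price floor or ceiling.

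**Theorem 3.** *Fix any mask and any strategy profile in which firm $i$, with discount factor $\delta\in\Gamma$, plays a best reply. Let $\bar\pi$ bound $|\pi_i|$ within distance one of the prices the profile uses. For every label $z$ and every $T$,*

$$\Big|\sum_{t<T}\mathbb E\big[v_i(p_t,x_t)\mathbf 1\{z_t=z\}\big]\Big|\le\frac{3\bar\pi+L}{1-\delta}.$$

*In a linear market with all discount factors in $\Gamma$, the cumulative expected overcharge $\sum_{t<T}\mathbb E[p_t-p_t^N]$ is therefore bounded in $T$ in every Nash equilibrium.*

**Proof Sketch of Theorem 3.** Firm $i$ adds $\pm\delta^{T-t}$ to its price in every period $t<T$ with label $z$. Valued at date $T$, its first-order gain is the displayed sum. The second-order cost, the risk of detection before $T$, and all later punishment are bounded independently of $T$.

The rivals need not optimize. The theorem thus covers a rival committed to a pricing algorithm, as in Salcedo 2015 and Brown and MacKay 2023. In a linear market, such a leader can raise the follower's average price only by raising its static best reply.

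## III. The Cost of Restricting Data

I measure the quality of a data rule by the demand forecasts it supports.

**Assumption 3.** *Demand follows $\theta_{t+1}=a\theta_t+\text{(i.i.d. centered normal shock)}$, with $0<a<1$ and positive shock variance. The initial value $\theta_0$ is centered normal, with the steady-state variance of the forecast error. There are no exogenous observations, and $P_t$ is a uniformly bounded function of $C^{<t}$.*

Let $\eta_t=\theta_t+\varepsilon_t$. With unrestricted data, firms forecast $m_t=\mathbb E[\theta_t\mid\eta^{<t}]$. By the Kalman filter, the innovations $\iota_t=\eta_t-m_t$ are i.i.d. $N(0,\omega^2)$, and for a constant gain $\kappa\in(0,1)$,

$$m_{t+1}=a\big[(1-\kappa)m_t+\kappa\eta_t\big],\qquad m_t=\kappa\sum_{j=1}^ta^j\iota_{t-j}. \tag{4}$$

A data rule *retains* the share

$$R_T=\sum_{t<T}\operatorname{Var}\big(\mathbb E[\theta_t\mid C^{<t}]\big)\Big/\sum_{t<T}\operatorname{Var}(m_t).$$

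### III.A. The Cost of the Mask

**Proposition 1.** *Under Assumption 3, every mask with $K$ labels satisfies*

$$\liminf_{T\to\infty}R_T\ge1-\frac{2(1+a)}{(1-a)\kappa^2a^2}\,K\sum_{\gamma\in\Gamma}\log\frac1\gamma .$$

For $\Gamma=\{\delta\}$, the loss is $O(K(1-\delta))$ as $\delta\to1$, however the labels are computed.

### III.B. The Best Data Rule

The next definition asks for the guarantee of Theorem 3 on each day of a $K$-day calendar. The basic case is $K=1$.

**Definition 2.** *A data rule is $(\Gamma,K)$-threat-proof if the following holds in every linear market with the signal process of Assumption 3. Whenever a firm $i$ with discount factor in $\Gamma$ plays a best reply to its rivals' strategies, then for every residue $r$,*

$$\frac1T\sum_{t<T,\ t\equiv r\ (\mathrm{mod}\ K)}\mathbb E\,v_i(p_t,x_t)\to0 .$$

**Theorem 4.** *Under Assumption 3, let*

$$R^*=\prod_{\gamma\in\Gamma}\left(\frac{\gamma^K-a^K}{1-\gamma^Ka^K}\right)^2 .$$

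*(1) The mask with labels $z_t=t\bmod K$ is $(\Gamma,K)$-threat-proof, and $R_T\to R^*$.*

*(2) Every $(\Gamma,K)$-threat-proof data rule has $\limsup_TR_T\le R^*$.*

**Proof Sketch of Theorem 4.** Suppose the published data predict $\sum_j\delta^j\varepsilon_{t-j}$. A rival can then reward high predictions by raising its own price, which pulls a best-replying firm above its static best reply. I verify this exactly in a three-firm market. A threat-proof rule must therefore hide a geometric sum with ratio $\delta$. By (4), the forecast is a geometric sum with ratio $a$. Only the part of the second sum that is orthogonal to the first can survive, and the mask keeps all of it.

The formula identifies where the trade-off is severe. For fixed $K$, competition is nearly free when $\delta$ is much closer to one than $a$ is. When $\delta=a$, it costs all demand information. Moreover, $R^*\to0$ as $K\to\infty$. A rule that forced static best replies in every period, against all rival strategies, would therefore retain nothing. Some averaging in Theorem 3 is unavoidable.

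**Corollary 1.** *Under Assumption 3, let $C_t=bA_{t-d}+U_t$ for $t\ge d$, where $b\ne0$, $d\ge0$, and the noise process $U$ is independent of $(\theta,\varepsilon)$ with bounded second moments. This rule is not $(\Gamma,K)$-threat-proof for any nonempty $\Gamma$.*

### III.C. Unknown Discount Factors

For any $\delta\in(0,1)$ define

$$\Lambda(\delta)=\frac{\delta}{\sqrt{1-\delta^2}}\prod_{\gamma\in\Gamma}\frac{|\delta-\gamma|}{1-\delta\gamma}.$$

**Proposition 2.** *Drop the requirement that discount factors lie in $\Gamma$. Theorem 1(1) then holds with $0$ replaced by a constant times $\Lambda(\delta_i)$. The constant depends neither on $\Gamma$ nor on how the $K$-valued state is computed. The displayed bound in Theorem 3 becomes $\bar\pi\Lambda(\delta)T+O(1)$.*

Suppose the regulator knows only a compact interval in $(0,1)$ containing $\delta$, and chooses $\Gamma$ inside it. The error then falls geometrically in $|\Gamma|$, while the bound on information loss grows linearly.

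## IV. Conclusion

A best-replying firm can be held above its static best reply on average only if the data reveal one discounted sum of past signals. Hiding that sum restores competitive average prices in linear markets. Hiding it state by state reduces policy-gradient learning to static gradient play. For patient firms, either measure costs little information.

The analysis has limits. It does not cover Q-learning, or Possnig's best-response learners, whose updates do not use the trace in (3). Theorem 3 needs room to move prices in both directions, so it does not apply at a binding price floor. Theorem 4 is an optimum among rules that withstand committed rivals. Whether a rule that only rules out equilibrium collusion can retain more remains open.

## Appendix A. Learning under the Mask

Let $\ell^2$ be the space of square-summable sequences indexed by lags $j\ge1$. Let $H_K$ be the span of the sequences $(\gamma^j\mathbf 1\{j\equiv r \bmod K\})_j$, over $\gamma\in\Gamma$ and residues $r$. The first lemma is a classical Hardy-space computation.

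**Lemma 1.** *For $y\in(0,1)$, the distance from $(y^j)_j$ to $H_K$ is $|\mathcal B(y)|\,y/\sqrt{1-y^2}$, where $\mathcal B(y)=\prod_{\gamma\in\Gamma}(y^K-\gamma^K)/(1-\gamma^Ky^K)$.*

*Proof.* Identify $g\in\ell^2$ with the function $g(w)=\sum_jg_jw^{j-1}$ in the Hardy space of the unit disc. By discrete Fourier inversion, the complex span of $H_K$ is spanned by the sequences $(w^j)_j$ with $\mathcal B(w)=0$. These zeros are simple and closed under conjugation. Hence $H_K^\perp$ consists of the functions that vanish at them, which are the products $\mathcal Bf$ with $f$ in the Hardy space. Since $|\mathcal B|=1$ on the unit circle, $\|\mathcal Bf\|=\|f\|$. The distance is therefore $\max_{\|f\|=1}y|\mathcal B(y)f(y)|$, and $\max_{\|f\|=1}|f(y)|=(1-y^2)^{-1/2}$. □

Taking $K=1$, for each $\delta$ there is a sequence

$$b_j=\sum_{\gamma\in\Gamma}c_\gamma\gamma^j\quad\text{with}\quad\sum_{j\ge1}(b_j-\delta^j)^2=\Lambda(\delta)^2. \tag{5}$$

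If $\delta\in\Gamma$, then $b_j=\delta^j$.

Call a random sequence $(n_t)$ *negligible* if $\sum_t(t+1)^{-\nu}n_t$ converges almost surely for each $\nu\in(1/2,1)$. Martingale differences bounded in $L^2$ are negligible. So are sequences with $\mathbb E|n_t|=O(t^{-1/2}\log^2t)$. Negligibility is preserved by sums and, by Abel's test, by shifting the index. By Kronecker's lemma, negligible sequences have vanishing time averages.

Let $w_t$ collect all tables $\rho,u,V$ at date $t$. Let $\mathcal G_t$ be generated by the whole process $x$, by $\xi^{<t}$ and by $C^{<t}$. Then $w_t$ and $s_t$ are $\mathcal G_t$-measurable. Profits are $O(1+|\xi_t|^2)$, and traces are dominated by geometric sums of $|\xi_{i,k}|$. Hence $G_{i,t}$ is bounded in $L^2$, and $\|w_{t+1}-w_t\|_{L^2}=O(t^{-1/2})$.

Fix a firm $i$ and a label $z$. Write $\delta=\delta_i$, $I_k=\mathbf 1\{z_k=z\}$, and

$$\hat e_t=\sum_{k<t}\delta^{t-k}I_k\xi_{i,k}.$$

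**Lemma 2.** *Let the functions $f_t(w,s,x)$ be bounded by $\bar f$ and uniformly Lipschitz in $w$. Then $X_t=f_t(w_t,s_t,x)\hat e_t$ can be written as $\ell_t+n_t$, where $|\ell_t|\le\sigma\bar f\Lambda(\delta)$ and $(n_t)$ is negligible.*

*Proof.* Let $\bar\gamma=\max(\Gamma\cup\{\delta\})$, $\tau=\tau_t=\lceil\log t/\log(1/\bar\gamma)\rceil$ and $r=t-\tau$. It suffices to consider $t$ so large that $r\ge t/2$.

*Step 1: freezing the tables.* Put

$$f'=f_t(w_r,s_t,x),\qquad e'=\sum_{r\le k<t}\delta^{t-k}I_k\xi_{i,k}.$$

Since $\bar\gamma^\tau\le1/t$, Cauchy–Schwarz gives $\mathbb E|X_t-f'e'|=O(\tau t^{-1/2})$.

Let $\mathbb P'$ be the law of $(x,\zeta,\xi^{<t},C^{<t})$ when firms price with the tables $w_r$ from date $r$ onward. It agrees with $\mathbb P$ on $\mathcal G_r$. The two laws differ only in the conditional distributions of $C_k$ for $r\le k<t$. These are normal with unit variance, and their means differ by $O(|w_k-w_r|)$. The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P\|\mathbb P')=O(\tau^3/t)$.

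Squared Hellinger distance is at most relative entropy. Hence, by Cauchy–Schwarz, every random variable $F$ satisfies

$$|\mathbb EF-\mathbb E'F|^2\le2(\mathbb EF^2+\mathbb E'F^2)\,\mathrm{KL}(\mathbb P\|\mathbb P').$$

Take $F=gf'e'$, where $g$ is any $\mathcal G_r$-measurable variable with $|g|\le1$. Uniformly in $g$,

$$\mathbb E[gX_t]=\mathbb E'[gf'e']+O(\tau^{3/2}t^{-1/2}). \tag{6}$$

*Step 2: an invisible translation.* Generate $\mathbb P'$ from $x$ and the standard Gaussian vector $(\zeta,\xi^{<t},\varepsilon^{<t})$. Fix $x$ and a label sequence $(z_0,\dots,z_{t-1})$. For $h\in\mathbb R$, translate the Gaussian vector as follows:

- subtract $hc_\gamma\gamma^t$ from $\zeta(\gamma,z)$, for each $\gamma$;
- for $k<r$, add $hb_{t-k}I_k$ to $\varepsilon_k$;
- for $r\le k<t$, add $h\delta^{t-k}I_k/\sigma$ to $\xi_{i,k}$ and $h(b_{t-k}-\delta^{t-k})I_k$ to $\varepsilon_k$.

In period $k$ the offset falls by $hb_{t-k}I_k$, and the signal rises by the same amount. By induction on $k$, on the event that this label sequence occurs, the translation changes no $C_k$ and no label. It also leaves $\xi^{<r}$, and hence $w_0,\dots,w_r$, unchanged. So the product of $gf'$ and the indicator of the event is invariant under all these translations.

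The component of a standard Gaussian vector along a line has mean zero, and it is independent of every function invariant along that line. Summing over label sequences gives

$$\mathbb E'\Big[gf'\Big(\frac{e'}\sigma+J+\sum_{k<r}b_{t-k}I_k\varepsilon_k-\sum_\gamma c_\gamma\gamma^t\zeta(\gamma,z)\Big)\Big]=0,$$

where $J=\sum_{r\le k<t}(b_{t-k}-\delta^{t-k})I_k\varepsilon_k$. The last two sums are $O(1/t)$ in $L^1$. The terms of $J$ are martingale differences, so $\mathbb E'[J^2\mid\mathcal G_r]\le\Lambda(\delta)^2$ by (5).

Set $\ell_t=-\sigma\mathbb E'[f'J\mid\mathcal G_r]$, which has the required bound. Since $g$ was arbitrary, (6) yields

$$\mathbb E\big|\mathbb E[X_t\mid\mathcal G_r]-\ell_t\big|=O(\tau^{3/2}t^{-1/2}).$$

This difference is therefore negligible.

*Step 3: fluctuations.* Following McLeish 1975, write

$$X_t-\mathbb E[X_t\mid\mathcal G_{t-\tau_t}]=\sum_{0\le j<\tau_t}\Delta_{t,j},\qquad\Delta_{t,j}=\mathbb E[X_t\mid\mathcal G_{t-j}]-\mathbb E[X_t\mid\mathcal G_{t-j-1}].$$

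For fixed $j$, the $\Delta_{t,j}$ are martingale differences, uniformly bounded in $L^2$, and they appear only for $t>\bar\gamma^{-j}$. The martingale $\sum_t(t+1)^{-\nu}\Delta_{t,j}$ over these dates converges almost surely. By Doob's inequality, its supremum has $L^2$ norm $O(\bar\gamma^{j(\nu-1/2)})$. These suprema are almost surely summable in $j$. Dominated convergence shows that the displayed sequence is negligible. □

**Lemma 3.** *For any Lipschitz $\varphi:Y\to\mathbb R$,*

$$\varphi(\rho_{i,t}(z))\big[G_{i,t}(z)-I_tv_i^\sigma(\bar p_t,x_t)\big]=\ell_t+n_t,$$

*where $(n_t)$ is negligible and $|\ell_t|=O(\Lambda(\delta))$. The implied constant depends neither on $\Gamma$ nor on how the state is computed.*

*Proof.* Note that $e_{i,t}(z)=I_t\xi_{i,t}+\hat e_t=\hat e_{t+1}/\delta$. By Gaussian integration by parts, the conditional mean of $\sigma^{-1}[\pi_i(p_t,x_t)-V_{i,t}(s_t)]e_{i,t}(z)$ given $\mathcal G_t$ is

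$$I_tv_i^\sigma(\bar p_t,x_t)+\sigma^{-1}\big[\pi_i^\sigma(\bar p_t,x_t)-V_{i,t}(s_t)\big]\hat e_t.$$

Multiply by $\varphi(\rho_{i,t}(z))$. The deviation from the conditional mean is a martingale difference bounded in $L^2$, and Lemma 2 applies to the second term.

What remains is $\frac{\beta_i}{\sigma\delta}\varphi(\rho_{i,t}(z))V_{i,t}(s_{t+1})\hat e_{t+1}$. Replacing $w_t$ by $w_{t+1}$ changes it by $O(t^{-1/2})$ in $L^1$. Lemma 2 then applies at date $t+1$. □

## Appendix B. Proofs

### B.A. Proof of Theorem 1

The argument uses the standard inequality for projected gradient steps (Zinkevich 2003). Write $v_{i,t}=v_i^\sigma(\bar p_t,x_t)$, and fix a state $s$ and a number $q\in Y$. Projection is nonexpansive, and $\sum_t\alpha_{i,t}^2G_{i,t}(s)^2<\infty$ almost surely. Lemma 3 with $\varphi(\rho)=\rho-q$ gives

$$
\begin{aligned}
2\alpha_{i,t}\mathbf 1\{s_t=s\}(q-\bar p_{i,t})v_{i,t}\le{}&(\rho_{i,t}(s)-q)^2-(\rho_{i,t+1}(s)-q)^2\\
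&+\alpha_{i,t}O(\Lambda(\delta_i))+y_t,
\end{aligned}\tag{7}
$$

where $\sum_ty_t$ converges almost surely.

Divide by $\alpha_{i,t}$ and sum over $t<T$. The squared terms contribute $O(T^{\nu_i})$ by summation by parts. The $y_t$ contribute $o(T^{\nu_i})$ by Kronecker's lemma. Sum over states, letting $q$ depend on the state:

$$\limsup_T\ \max_{q:O_S\to Y}\frac1T\sum_{t<T}(q(s_t)-\bar p_{i,t})v_{i,t}\le O(\Lambda(\delta_i)). \tag{8}$$

The maximum may be taken inside because the sum is affine in $q$, so only finitely many extreme tables matter. When $\delta_i\in\Gamma$ the right side is zero, and concavity gives part (1).

Let $\bar v_t(p)=\mathbb E[v^\sigma(p,x_t)\mid\mathcal H_t]$. Enlarge $\mathcal H_t$ by all of $(\zeta,\xi,\varepsilon)$. This leaves $\bar v_t$ unchanged and makes $\bar p_t$ and $s_t$ measurable. Replacing $v_{i,t}$ by $\bar v_{i,t}(\bar p_t)$ in (7) and (8) thus introduces only bounded martingale differences, and both inequalities persist.

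By monotonicity and $\bar v_t(p_t^N)=0$, every table $q:O_S\to Y^N$ satisfies

$$
\begin{aligned}
\mu|\bar p_t-p_t^N|^2&\le\langle\bar v_t(\bar p_t),p_t^N-\bar p_t\rangle\\
&\le\langle\bar v_t(\bar p_t),q(s_t)-\bar p_t\rangle+L|\bar p_t-p_t^N|\,|q(s_t)-p_t^N|.
\end{aligned}\tag{9}
$$

The last product is at most $\frac\mu2|\bar p_t-p_t^N|^2+\frac{L^2}{2\mu}|q(s_t)-p_t^N|^2$. Averaging and using (8) for each firm proves part (2).

For part (3), let $\Phi_t=\sum_i(\rho_{i,t}(s)-p_i^N(s))^2/\bar\alpha_i$. Take $q=p_i^N(s)$ in (7), divide by $\bar\alpha_i$, sum over $i$, and use the first line of (9). For some $c>0$,

$$\Phi_{t+1}\le\Phi_t-c(t+1)^{-\nu}\mathbf 1\{s_t=s\}\Phi_t+y_t',$$

where $\sum_ty'_t$ converges. Hence $\Phi_t$ converges and $\sum_t(t+1)^{-\nu}\mathbf 1\{s_t=s\}\Phi_t<\infty$. Positive upper frequency implies $\sum_t(t+1)^{-\nu}\mathbf 1\{s_t=s\}=\infty$, so the limit of $\Phi_t$ is zero. ∎

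### B.B. Proof of Theorem 2

By Lemma 3, $\rho_{i,t+1}=\operatorname{proj}_Y[\rho_{i,t}+\alpha_{i,t}(v_{i,t}+n_t)]$ with $(n_t)$ negligible and $v_{i,t}$ bounded. By diagonal dominance, for all large $\bar y\ge2$ we have $v_{i,t}\le-1$ whenever $\rho_{i,t}>\bar y-1$, and $v_{i,t}\ge1$ whenever $\rho_{i,t}<-\bar y+1$.

After some finite random date, $\alpha_{i,t}|v_{i,t}|\le1/8$, and every sum of consecutive terms $\alpha_{i,t}n_t$ is at most $1/8$ in absolute value. Each step is then at most $1/4$.

While $\rho_{i,t}>\bar y-1$, projection can only lower the iterate. Since $\sum_t\alpha_{i,t}=\infty$, the iterate leaves this region. On any later entry it is at most $\bar y-3/4$, and it remains at most $\bar y-5/8$ until it leaves again. The lower boundary is symmetric, so the projection is eventually inactive.

From then on, $v_{i,t}=(\rho_{i,t+1}-\rho_{i,t})/\alpha_{i,t}-n_t$. Summation by parts and Kronecker's lemma give $\sum_{t<T}v_{i,t}=O(T^{\nu_i})=o(T)$. As in B.A, $v(\bar p_t,x_t)$ differs from $-M(\bar p_t-p_t^N)$ by a bounded martingale difference. The matrix $M$ is invertible and the experiments average to zero, which proves the claim. ∎

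### B.C. Proofs of Theorem 3 and Proposition 2

Let $\delta\in(0,1)$ be arbitrary and $h=\pm1$. Firm $i$ deviates by adding $h\delta^{T-k}I_k$ to the price its strategy prescribes in each period $k<T$.

Fix $t<T$. For $k<t$, use (5) to write

$$\delta^{T-k}=\delta^{T-t}\big[b_{t-k}+(\delta^{t-k}-b_{t-k})\big].$$

The law of $(x,C^{<t})$ under the deviation therefore equals its law with no deviation but with two changes. The seed $\zeta(\gamma,z)$ has mean $h\delta^{T-t}c_\gamma\gamma^t$, and $\varepsilon_k$ has conditional mean $h\delta^{T-t}(\delta^{t-k}-b_{t-k})I_k$. The relative entropy of this change is at most $\frac12\delta^{2(T-t)}\big(\Lambda(\delta)^2+\sum_\gamma c_\gamma^2\gamma^{2t}\big)$. By Pinsker's inequality, the $L^1$ distance between the laws of $(x,C^{<t})$ with and without the deviation is at most $\delta^{T-t}\big(\Lambda(\delta)+\sum_\gamma|c_\gamma|\gamma^t\big)$.

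By Taylor's theorem, the expected gain in period $t<T$ is at least

$$h\delta^{T-t}\mathbb E[v_i(p_t,x_t)I_t]-\frac L2\delta^{2(T-t)}-\bar\pi\delta^{T-t}\Big(\Lambda(\delta)+\sum_\gamma|c_\gamma|\gamma^t\Big).$$

In each later period the loss is at most $2\bar\pi$. The discounted total gain cannot be positive. Dividing it by $\delta^T$ gives

$$h\sum_{t<T}\mathbb E[v_i(p_t,x_t)I_t]\le\bar\pi\Lambda(\delta)T+\bar\pi\sum_\gamma\frac{|c_\gamma|}{1-\gamma}+\frac{2\bar\pi+L}{1-\delta}. \tag{10}$$

If $\delta\in\Gamma$, then $\Lambda(\delta)=0$ and the middle term is $\bar\pi/(1-\delta)$. This is the bound in Theorem 3. In a linear market, sum over labels and use $\mathbb E\,v(p_t,x_t)=-M\,\mathbb E[p_t-p_t^N]$. Proposition 2 follows from (8) and (10). ∎

### B.D. Proof of Proposition 1

At date $t$, index past values by their lag $j=1,\dots,t$ and pad with zeros. This gives elements $\boldsymbol\eta,\boldsymbol\iota,\boldsymbol\varepsilon$ of $\ell^2$. Let $\mathbf a=(a^j)_j$, and let $S$ be the shift $(Sg)_j=g_{j+1}$. By (4),

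$$m_t=\kappa\langle\mathbf a,\boldsymbol\iota\rangle,\qquad\boldsymbol\eta=W\boldsymbol\iota,\qquad W=I+\kappa\sum_{l\ge1}a^lS^l=\big(I-a(1-\kappa)S\big)(I-aS)^{-1}. \tag{11}$$

Since $\|W\|\le1/(1-a)$, the covariance matrix of any initial segment of $\eta$ is at most $fI$, where $f=\omega^2/(1-a)^2$. Also $\operatorname{Var}(m_t)\to\kappa^2\omega^2\|\mathbf a\|^2=\kappa^2\omega^2a^2/(1-a^2)$.

Under any data rule, $C^{<t}$ is a function of $(\eta^{<t},\zeta)$. Hence $\mathbb E[\theta_t\mid C^{<t}]=\mathbb E[m_t\mid C^{<t}]$, and the variance lost at date $t$ is $\lambda_t=\mathbb E\operatorname{Var}(m_t\mid C^{<t})$. Let $o_t=\mathbb E\operatorname{Var}(\eta_t\mid C^{<t+1})$. Convexity of variance and (4) give $\lambda_{t+1}\le(1-\kappa)\lambda_t+\kappa o_t$. As $\lambda_0=0$, it follows that $\sum_{t<T}\lambda_t\le\sum_{t<T}o_t$.

Write the offset in period $k$ as $\phi_k^\top\zeta$, where $\phi_k(\gamma,z)=\gamma^{-k}\mathbf 1\{z_k=z\}$. Both $P_k$ and $\phi_k$ are functions of $C^{<k}$. The likelihood of $\zeta$ given $C^{<t+1}$ is thus the Gaussian density of $\eta$ evaluated at $(C_k-P_k-\phi_k^\top\zeta)_{k\le t}$. The posterior of $\zeta$ is normal, with precision at least

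$$Q_t=I+f^{-1}\sum_{k\le t}\phi_k\phi_k^\top .$$

Therefore $o_t\le\mathbb E[\phi_t^\top Q_t^{-1}\phi_t]$. As in Lai and Wei 1982,

$$f^{-1}\phi_t^\top Q_t^{-1}\phi_t=1-\frac{\det Q_{t-1}}{\det Q_t}\le\log\frac{\det Q_t}{\det Q_{t-1}}.$$

The diagonal entries of $Q_{T-1}$ indexed by $\gamma$ are $O(\gamma^{-2T})$. Telescoping and Hadamard's inequality give

$$\sum_{t<T}\lambda_t\le2fKT\sum_\gamma\log(1/\gamma)+O(1).$$

Divide by $\sum_{t<T}\operatorname{Var}(m_t)$. ∎

### B.E. Proof of Theorem 4

Write $g^{(t)}$ for the truncation of $g\in\ell^2$ to lags at most $t$, and $\mathbf a_H$ for the projection of $\mathbf a$ on $H_K$. Lemma 1 gives

$$\|\mathbf a-\mathbf a_H\|^2=R^*\|\mathbf a\|^2. \tag{12}$$

By (11), $W$ and $W^{-1}$ are convergent power series in $S$. Both therefore preserve $H_K$, and both preserve the sequences supported on lags at most $t$.

**Part (1).** Threat-proofness follows from Theorem 3. At date $t$, the past offsets form $g^{(t)}$ for a random $g\in H_K$. The coordinates of $g$ in the defining basis are the variables $\gamma^{-t}\zeta(\gamma,z)$, so its prior precision tends to zero. Given $C^{<t}$, the posterior of $g$ is normal, and its precision is the quadratic form

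$$\omega^{-2}\|W^{-1}g^{(t)}\|^2+o(1)\|g\|^2 .$$

On the finite-dimensional space $H_K$, this form converges to $\omega^{-2}\|W^{-1}g\|^2$. The posterior covariance of $W^{-1}g$ thus converges to $\omega^2$ times the identity on $H_K$.

Given $C^{<t}$, the forecast $m_t$ equals a known number minus $\kappa\langle\mathbf a,W^{-1}g^{(t)}\rangle$. Hence $\lambda_t\to\kappa^2\omega^2\|\mathbf a_H\|^2$, and (12) gives $R_T\to R^*$.

**Part (2).** Fix a threat-proof rule and a price index $P_t(C^{<t})$ as in Assumption 3. Let $\mathbb P$ be the resulting law. For $\delta\in\Gamma$ and a residue $r$, set

$$Z_t=\sum_{k<t,\ k\equiv r}\delta^{t-k}\varepsilon_k .$$

Steps 1 to 3 prove that

$$\frac1T\sum_{t<T}\mathbb E\big[\mathbb E[Z_t\mid C^{<t}]^2\big]\to0. \tag{13}$$

*Step 1: a market and a threat.* Let $n=1/(1-\delta)$ and $\chi=1/(2n^2)$. Define

$$h_t=\operatorname{sign}\mathbb E[Z_t\mid C^{<t}],\qquad\bar h_k=\sum_{t>k}\delta^{t-k}h_t,\qquad\bar\psi_k=\mathbb E[\varepsilon_k\bar h_k\mid C^{<k}].$$

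Then $|\bar h_k|\le n$. Since $\varepsilon_k$ is independent of $C^{<k}$, we may choose versions with $|h_t|\le1$ and $|\bar\psi_k|\le n$ at every history.

Take a linear market with three firms in which $\pi_1=p_1(2-p_1+p_2)$. With $q_t=\sqrt{1+\chi h_t}$, consider the bounded strategies

$$p_{1,t}=q_t+\tfrac\chi2\bar\psi_t,\qquad p_{2,t}=2(q_t-1),\qquad p_{3,t}=P_t-2(q_t-1)-q_t-\tfrac\chi2\bar\psi_t .$$

They sum to $P_t$, so they generate $\mathbb P$. Any other strategy of firm 1 adds a bounded $d_t(C^{<t})$ to its price. The index becomes $P_t+d_t$, and firm 1 earns

$$1+\chi h_t-\big(\tfrac\chi2\bar\psi_t+d_t\big)^2. \tag{14}$$

*Step 2: firm 1 plays a best reply.* The deviation has the same effect on published data as giving $\varepsilon_k$ conditional mean $d_k$. Call this law $\mathbb P^d$. On $\mathcal F_k=\sigma(\theta,\zeta,\varepsilon^{<k})$, its density with respect to $\mathbb P$ is

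$$\mathcal L_k=\prod_{j<k}\exp(d_j\varepsilon_j-d_j^2/2).$$

Put $\Delta_k=\mathbb E^d[d_k^2]$ and $\psi_k=\mathbb E[\varepsilon_k\bar h_k\mid\mathcal F_k]$. Then $|\psi_k|\le n$ and $\mathbb E[\psi_k\mid C^{<k}]=\bar\psi_k$.

The second derivative of the standard normal density has $L^1$ norm below one. Taylor's theorem therefore gives $\mathcal L_{k+1}-\mathcal L_k=\mathcal L_k(d_k\varepsilon_k+\varrho_k)$ with $\mathbb E[|\varrho_k|\mid\mathcal F_k]\le d_k^2$. Hence

$$\sum_t\delta^t\big(\mathbb E^dh_t-\mathbb Eh_t\big)=\sum_k\delta^k\,\mathbb E\big[(\mathcal L_{k+1}-\mathcal L_k)\bar h_k\big]\le\sum_k\delta^k\big(\mathbb E^d[d_k\psi_k]+n\Delta_k\big). \tag{15}$$

The payoff (14) also contains the term $-\frac{\chi^2}4\bar\psi_t^2$, whose expectation the deviation could change. To cancel it, replace $q_t$ in all three strategies by

$$q_t=\sqrt{1+\chi h_t+\tfrac{\chi^2}4\bar\psi_t^2}.$$

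This is the profile used from now on. It is bounded, still generates $\mathbb P$, and gives firm 1 the payoff $1+\chi h_t-\chi\bar\psi_td_t-d_t^2$. By (15), the gain from deviating is at most

$$\sum_k\delta^k\Big(\chi\,\mathbb E^d\big[d_k(\psi_k-\bar\psi_k)\big]+(\chi n-1)\Delta_k\Big). \tag{16}$$

The relative entropy of $\mathbb P^d$ with respect to $\mathbb P$ on $\mathcal F_k$ is $\frac12\sum_{j<k}\Delta_j$. By the chain rule, this also bounds the $\mathbb P^d$-expected relative entropy between their conditional laws given $C^{<k}$. Pinsker's inequality yields

$$\mathbb E^d\Big[\big(\mathbb E^d[\psi_k\mid C^{<k}]-\bar\psi_k\big)^2\Big]\le n^2\sum_{j<k}\Delta_j .$$

Since $d_k$ is a function of $C^{<k}$, Cauchy–Schwarz gives

$$\mathbb E^d[d_k(\psi_k-\bar\psi_k)]\le n\Big(\Delta_k\sum_{j<k}\Delta_j\Big)^{1/2}\le\frac n2\sum_{j\le k}\Delta_j .$$

Thus (16) is at most $(\chi n^2/2+\chi n-1)\sum_k\delta^k\Delta_k\le0$. No deviation is profitable.

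*Step 3: the restriction on the data.* Firm 1's marginal profit in period $k$ is $-\chi\bar\psi_k$. Exchanging the order of summation,

$$\sum_{k<T,\ k\equiv r}\mathbb E\bar\psi_k=\sum_{t<T}\mathbb E[Z_th_t]+O(1)=\sum_{t<T}\mathbb E\big|\mathbb E[Z_t\mid C^{<t}]\big|+O(1).$$

Threat-proofness makes the left side $o(T)$. The variables $\mathbb E[Z_t\mid C^{<t}]$ have bounded fourth moments, so Hölder's inequality gives (13).

*Step 4: the information bound.* For any fixed $g\in H_K$, the variable $\langle g,\boldsymbol\varepsilon\rangle$ is a linear combination, with bounded coefficients, of the $Z_t$ belonging to the finitely many pairs $(\delta,r)$. So (13) holds for it as well. Gaussian regression and (11) give

$$\mathbb E\big[\langle g,\boldsymbol\varepsilon\rangle\mid\eta^{<t}\big]=\omega^{-2}\langle W^{-1}g^{(t)},\boldsymbol\iota\rangle .$$

Choose $g=\omega^2W\mathbf a_H$. Since $g^{(t)}\to g$,

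$$m_t=\kappa\,\mathbb E\big[\langle g,\boldsymbol\varepsilon\rangle\mid\eta^{<t}\big]+\kappa\langle\mathbf a-\mathbf a_H,\boldsymbol\iota\rangle+o(1)\quad\text{in }L^2 .$$

Condition on $C^{<t}$, which is a function of $\eta^{<t}$ and the independent seed. The first term becomes $\kappa\,\mathbb E[\langle g,\boldsymbol\varepsilon\rangle\mid C^{<t}]$, whose mean square has time average zero by (13). The second has mean square at most $\kappa^2\omega^2\|\mathbf a-\mathbf a_H\|^2$. By (12), $\limsup_TR_T\le R^*$. ∎

### B.F. Proof of Corollary 1

Take $P_t\equiv0$ and $\delta\in\Gamma$. If the rule were threat-proof, summing over residues would give (13) for $Z_t=\sum_{k<t}\delta^{t-k}\varepsilon_k$. But $\mathbb E[Z_tC_{t-1}]=b\delta^{d+1}$ for $t>d$, while $\mathbb E[C_{t-1}^2]$ is bounded. By Cauchy–Schwarz, $\mathbb E\big[\mathbb E[Z_t\mid C^{<t}]^2\big]$ is bounded away from zero, a contradiction. ∎

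## References

Ashkenazi-Golan, G., D. Mergoni Cecchelli, E. Plumb, and C. Possnig (2024). "The Bounds of Algorithmic Collusion: Q-learning, Gradient Learning, and the Folk Theorem". arXiv:2411.12725.

Assad, S., R. Clark, D. Ershov, and L. Xu (2024). "Algorithmic pricing and competition: empirical evidence from the German retail gasoline market". *Journal of Political Economy* 132.3.

Baxter, J. and P. Bartlett (2001). "Infinite-horizon policy-gradient estimation". *Journal of Artificial Intelligence Research* 15.

Brown, Z. and A. MacKay (2023). "Competition in pricing algorithms". *American Economic Journal: Microeconomics* 15.2.

Calvano, E., G. Calzolari, V. Denicolò, and S. Pastorello (2020). "Artificial intelligence, algorithmic pricing, and collusion". *American Economic Review* 110.10.

Hansen, L. P., W. Roberds, and T. Sargent (1991). "Time series implications of present value budget balance and of martingale models of consumption and taxes". In *Rational Expectations Econometrics*. Westview.

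Hartline, J., S. Long, and C. Zhang (2024). "Regulation of algorithmic collusion". *ACM Symposium on Computer Science and Law*.

Holmström, B. (1999). "Managerial incentive problems: a dynamic perspective". *Review of Economic Studies* 66.1.

Kandori, M. (1992). "The use of information in repeated games with imperfect monitoring". *Review of Economic Studies* 59.3.

Kimura, H. and S. Kobayashi (1998). "An analysis of actor/critic algorithms using eligibility traces". *International Conference on Machine Learning*.

Lai, T. L. and C. Z. Wei (1982). "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems". *Annals of Statistics* 10.1.

McLeish, D. L. (1975). "A maximal inequality and dependent strong laws". *Annals of Probability* 3.5.

Pai, M., A. Roth, and J. Ullman (2014). "An Anti-Folk Theorem for Large Repeated Games with Imperfect Monitoring". arXiv:1402.2801.

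Possnig, C. (2025). "Reinforcement Learning and Collusion". Working paper, University of Waterloo. Revised in 2026 as "Monitoring, Market Primitives, and the Stability of Algorithmic Collusion".

Rondina, G. and T. Walker (2021). "Confounding dynamics". *Journal of Economic Theory* 196.

Salcedo, B. (2015). "Pricing algorithms and tacit collusion". Manuscript, Pennsylvania State University.

Sannikov, Y. and A. Skrzypacz (2007). "Impossibility of collusion under imperfect monitoring with flexible production". *American Economic Review* 97.5.

Stigler, G. (1964). "A theory of oligopoly". *Journal of Political Economy* 72.1.

Sugaya, T. and A. Wolitzky (2023). "Monitoring versus discounting in repeated games". *Econometrica* 91.5.

Teixeira, A., I. Shames, H. Sandberg, and K. H. Johansson (2015). "A secure control framework for resource-limited adversaries". *Automatica* 51.

Wang, C. and Z. Ye (2026). "Strategic Information Disclosure in Algorithmic Pricing". arXiv:2607.04345.

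Zinkevich, M. (2003). "Online convex programming and generalized infinitesimal gradient ascent". *International Conference on Machine Learning*.
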